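# Dominating Inputs and Coresets for Wasserstein Barycenter With Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Wasserstein barycenter (WB) problem with outliers, each of $m$ input point sets of total weight $n$ discards weight $z$ before it is matched to the barycenter. We ask how many inputs must be inspected to certify that a candidate barycenter fits all of them. For integer input weights in any metric space, the answer is linear in $z$. We select at most $8z+5$ inputs in polynomial time. For every candidate, the cost of every input is at most $O(\log(z+2)\log 2n)$ times the total cost of the selected ones. In the worst case, no finite factor is possible with fewer than $z+2$ inputs. As a consequence, we bound the total sensitivity of the problem, tightly up to logarithmic factors. We also obtain coresets of $\tilde O((z+1)k^2d/\epsilon^2)$ inputs that preserve the cost of every $k$-sparse barycenter in $\mathbb R^d$, with no slack in $k$ or $z$. If the barycenter may discard outliers too, exponentially many inputs are needed.

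## 1 Introduction

Let $P$ and $S$ be weighted point sets in a metric space, with weight functions $w_P,w_S$ and total weights $n$ and $n-z$. Their squared **Wasserstein distance with $z$ outliers** is

$$\mathcal W_{-z}^2(P,S)=\min_f\sum_{x\in S}\sum_{p\in P} f(x,p)\,\mathtt d(x,p)^2, \tag{1}$$

where $f\ge0$ satisfies $\sum_p f(x,p)=w_S(x)$ and $\sum_x f(x,p)\le w_P(p)$. The unused part of $P$ forms the outliers. Given $\mathbb P=\{P_1,\dots,P_m\}$, the problem of **$k$-sparse WB with outliers** [Yang and Ding, 2024] asks for a set $S$ with $k$ support points minimizing

$$\mathtt{Cost}_{-z}(\mathbb P,S)=\frac1m\sum_{j=1}^m\mathcal W^2_{-z}(P_j,S). \tag{2}$$

The clustering based algorithm of Yang and Ding takes the support of its solution from a single input, but consults all $m$ inputs to choose the weights and compare candidates. This suggests our question: **how many of the inputs are needed to judge a candidate?**

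For $z=0$, two inputs suffice. If $P_2$ is the input farthest from $P_1$, the triangle inequality gives $\mathcal W(P_j,S)\le 2\mathcal W(P_1,S)+\mathcal W(P_2,S)$ for all $j$ and $S$. With outliers this argument fails. Two inputs can match a candidate perfectly while a third is arbitrarily far from it, and the outliers of each input change with the candidate. So it is not clear that polynomially many inputs are enough.

Write $A=C\log(z+2)\log 2n$ for a sufficiently large absolute constant $C$. **We prove the following.**

- Some $8z+5$ inputs bound the cost of every other input within the factor $A$, for all candidates at once (Theorem 1). Their number does not depend on $m$, $n$, the sparsity of the candidate, or the metric.
- The total sensitivity of (2) is $O(A(z+1)\log 2m)$. In $\mathbb R^d$, a reweighted sample of $\tilde O((z+1)k^2d/\epsilon^2)$ inputs preserves (2) within $1\pm\epsilon$ for every $k$-sparse $S$ (Theorem 3). Here $\tilde O$ hides logarithmic factors.
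- Both $z+2$ inputs and total sensitivity $\Omega(z\log(m/z))$ are necessary. For the two-side objective of Yang and Ding, $\binom{2z+2}{z+1}$ inputs can be necessary (Theorem 4).

**Remark 1.** We assume that $z$ and the input weights are integers, as for point clouds and count histograms. The candidates may have arbitrary real weights. Some assumption of this kind is needed (Remark 2). For very large weights, Theorem 2 replaces $z$ by the support size, up to logarithms.

### 1.1 Related Works

**Barycenters with outliers.** Partial transport with a price for unmatched mass was studied by Caffarelli and McCann [2010], and partial barycenters by Kitagawa and Pass [2015]. Yang and Ding [2024] gave bi-criteria approximations for the $k$-sparse problem.

**Coresets.** For $z=0$, Izzo et al. [2021] reduced the number of inputs to $\mathrm{poly}(k,d)/\epsilon^2$ when each has $\mathrm{poly}(k)$ points. Their sensitivity bound uses that $\mathcal W$ is a metric. Wang et al. [2024] used a coreset to reduce $m$ for robust barycenters. As we understand it, their guarantee is local and covers candidates near a precomputed solution. We know of no earlier guarantee for all candidates with general $k$ and $z$.

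The special case $k=n-z=1$ is the sets-mean problem of Jubran et al. [2020]. They keep $O(\log^2m)$ inputs for constant $n,d,\epsilon$, where Theorem 3 gives $O(\log m\log\log m)$. The coresets of Huang et al. [2023] for capacitated clustering with outliers are complementary, since they shrink each input but keep all $m$ of them.

**Techniques.** We adapt the rounding scheme of Kleinberg and Tardos [2002] and the region growing argument of Leighton and Rao [1999]. Sensitivity sampling is due to Langberg and Schulman [2010] and Feldman and Langberg [2011]. Bounding sensitivities by peeling follows Varadarajan and Xiao [2012], and testing inputs against a random subfamily is in the spirit of Clarkson [1995].

## 2 Preliminaries

Each input $P_j$ has total weight $n$ and at most $N\le n$ support points. Let $\Delta$ be the ratio of the largest to the smallest positive distance between input points. For any $S$ of total weight at most $n$, let $D_j(S)$ be the minimum in (1) with $P=P_j$, and put $F(S)=\sum_jD_j(S)$. A **candidate** is a finitely supported $S$ whose total weight lies in $[n-z,n]$.

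**Definition 1 (Domination).** A set $J\subseteq[m]$ **dominates** input $j$ if $D_j(S)\le A\sum_{i\in J}D_i(S)$ for every candidate $S$.

**Definition 2 (Sensitivity and coreset).** The **sensitivity** of input $j$ is $\sigma_j=\sup D_j(S)/F(S)$, over candidates with $F(S)>0$. An **$\epsilon$-coreset** is a set $Q\subseteq[m]$ with weights $\omega_j\ge 0$ such that $\sum_{j\in Q}\omega_jD_j(S)\in(1\pm\epsilon)F(S)$ for every candidate with at most $k$ support points.

**Tuples and packings.** Fix one input $o$, called the pivot. Every subfamily $I$ or $J$ considered below contains $o$. An **$I$-tuple** $\tau=(p_i)_{i\in I}$ has one point $p_i\in P_i$ for each $i\in I$. Its squared radius is $\rho(\tau)=\max_i\mathtt d(p_o,p_i)^2$. A **packing** $y$ gives non-negative masses to tuples, so that the tuples with $p_i=p$ have total mass at most $w_{P_i}(p)$. Its total mass is $\|y\|$.

A **scale** is a number $\lambda=2^e$ with $e\in\mathbb Z$. Let $M$ be the power of two in $[8n,16n)$, and define the penalty

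$$\kappa_\lambda(\rho)=\begin{cases}0&\text{if }\rho\le\lambda/M,\\ \min\{1,\,2^{\lceil\log_2(\rho/\lambda)\rceil}\}&\text{otherwise.}\end{cases}$$

It is non-decreasing in $\rho/\lambda$, and

$$\kappa_\lambda(\rho)\le\min\{1,2\rho/\lambda\},\qquad \kappa_\lambda(\rho)<1\ \Rightarrow\ \rho\le\lambda\big(\kappa_\lambda(\rho)+1/M\big). \tag{3}$$

**Definition 3 (Common mass).** For a region $U$, let

$$G_I(\lambda;U)=\max_y\sum_\tau y(\tau)\big(1-\kappa_\lambda(\rho(\tau))\big),$$

over packings of $I$-tuples whose points all lie in $U$. We write $G_I(\lambda)$ when $U$ is the whole space.

**Claim 1.**

(a) $G_I(\lambda)\in[0,n]$, and it does not increase when $I$ grows or $\lambda$ decreases.

(b) There is a range $\mathcal R$ of $O(\log(2n\Delta))$ consecutive scales with the following property for all $I$. At and above its top, $G_I(\lambda)=n$. At and below its bottom, $G_I(\lambda)$ is constant.

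(c) $G_I(\lambda)$ is the maximum of a linear function over $\bigcap_{i\in I}K_i$, for convex sets $K_i$ in a space of dimension at most $N\log_2M$. The function and the sets do not depend on $I$, and the maximum is the value of a polynomial-size LP.

*Proof.* For (a), deleting a non-pivot entry of a tuple does not increase its radius.

For (b), let $a$ and $b$ be the smallest positive and the largest squared distance from a pivot point to an input point. (If none is positive, all inputs coincide and one scale suffices.) For $\lambda\ge Mb$ all penalties vanish. For $\lambda\le a$ the penalty of a tuple is $\mathbf 1[\rho>0]$.

For (c), put $\rho_e=2^e\lambda/M$ for $0\le e<\log_2M$. Discard the tuples of penalty $1$. Group the others by their pivot point $p$ and the least $e$ with $\rho\le\rho_e$, and let $v(p,e)$ be the mass of a group. The objective is $\sum v(p,e)(1-\kappa_\lambda(\rho_e))$.

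Let $K_i$ contain those $v\ge0$ that can be shipped into $P_i$ within its weights, where group $(p,e)$ uses only points at squared distance at most $\rho_e$ from $p$. For $i=o$ it may use only $p$. These are flow constraints, and every packing satisfies them. Conversely, taking the product of the shipments within each group gives a packing of at least the same value. ∎

**Definition 4 (The test).** A scale $\lambda$ is **live** for $J$ if $G_J(\lambda)\ge n-2z-1$. An input $j$ **passes** against $I$ at scale $\lambda$ if $G_I(\lambda)-G_{I\cup\{j\}}(\lambda)\le 1/4$.

## 3 Our Scale Sweeping Algorithm

The algorithm keeps an input only when it noticeably reduces the common mass.

1. Choose any pivot $o$ and set $J=\{o\}$.
2. Visit the scales of $\mathcal R$ in decreasing order, and at each scale $\lambda$ visit every $j\notin J$. If $\lambda$ is not live for the current $J$, go to Step 3. Otherwise add $j$ to $J$ unless it passes against $J$ at scale $\lambda$.
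3. Return $J$.

**Theorem 1.** *The algorithm runs in polynomial time and returns a set $J$ of at most $8z+5$ inputs that dominates every input.*

The test compares two numbers and never looks at a candidate, so the work lies in showing that it controls all candidates. Lemma 2 shows that if $j$ passes, then most of a nested family of regions hold at most half a unit more common mass than $P_j$ can supply. Lemma 1 removes this additive error using integrality. Lemma 3 applies both to the level sets of an optimal transport potential, and Lemma 4 sums over the scales.

**Lemma 1.** *Suppose $G_I(\lambda;U)\le c+1/2$ for an integer $c\ge0$. Then every packing $y$ of $I$-tuples in $U$ satisfies*

$$\|y\|\le c+2\sum_\tau y(\tau)\,\kappa_\lambda(16\rho(\tau)).$$

*Proof.* Restrict all inputs to $U$ and write $\kappa=\kappa_\lambda$. By LP duality there are numbers $\theta_i(p)\in[0,1]$ with

$$\sum_{i\in I}\sum_p w_{P_i}(p)\theta_i(p)\le c+\tfrac12,\qquad \sum_{i\in I}\theta_i(p_i)\ge1-\kappa(\rho(\tau))\quad\text{for all }\tau.$$

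We round $\theta$ to a random set of points that meets most tuples.

*A vector for each point.* Fix $i\in I$ and $p\in P_i$. For $r\ge0$, define $b(r)\in[0,1]^I$ as follows. Put $b_i(r)=\theta_i(p)$. For $h\ne i$, let $b_h(r)$ be the minimum of $\theta_h$ over the points of $P_h$ within distance $r$ of $p$, or $1$ if there are none. When all minimizers exist, they form with $p$ a tuple of squared radius at most $4r^2$. So in all cases $\|b(r)\|_1\ge1-\kappa(4r^2)$, and in particular $\|b(0)\|_1\ge1$.

As $r$ grows, $b(r)$ runs through a finite, coordinatewise decreasing chain. If the last vector has norm at least $1$, call it $a^{i,p}$. Otherwise let $a^{i,p}$ be the point of norm $1$ on the segment between the last vector of norm at least $1$ and the next vector.

Then $a^{i,p}_i=\theta_i(p)$ and $\|a^{i,p}\|_1\ge1$. For each $r$, either $a^{i,p}\le b(r)$, or $a^{i,p}\ge b(r)$ and $\|a^{i,p}\|_1=1$. Hence $\sum_h(a^{i,p}_h-b_h(r))_+\le\kappa(4r^2)$. A tuple $\tau$ with $p_i=p$ lies within distance $r=2\sqrt{\rho(\tau)}$ of $p$, so

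$$\sum_{h\in I}\big(a^{i,p}_h-\theta_h(p_h)\big)_+\le\kappa(16\rho(\tau)). \tag{4}$$

*The rounding.* Draw an infinite sequence of independent uniform samples $(h,s)\in I\times[0,1)$. Let $R(i,p)=\{(h,s):s<a^{i,p}_h\}$. Select the point $p$ of $P_i$ if the first sample in $R(i,p)$ has $h=i$. This happens with probability at most $\theta_i(p)$. So the total weight $\nu$ of the selected points is an integer with $\mathbb E\nu\le c+1/2$.

Fix $\tau$ and put $\eta=\kappa(16\rho(\tau))$. We show that $\tau$ has no selected point with probability at most $\eta$, and we may assume $\eta<1$. The set $B=\{(h,s):s<\theta_h(p_h)\}$ has length $\beta\ge1-\eta$. Condition on the index $i$ of the first sample in $B$, which is independent of the samples preceding it. That sample lies in $R(i,p_i)$. So $p_i$ is selected unless an earlier sample fell in $R(i,p_i)\setminus B$. By (4) this set has length $\alpha\le\eta$, and the failure probability is at most $\alpha/(\alpha+\beta)\le\eta$.

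*Counting.* The tuples with a selected point have $y$-mass at most $\nu$. With $e=\|y\|-c$, we get

$$\sum_\tau y(\tau)\kappa(16\rho(\tau))\ge\mathbb E(c+e-\nu)_+.$$

If $e\ge1$, the right side is at least $e-1/2\ge e/2$. If $0<e<1$, then $(c+e-\nu)_+\ge e(c+1-\nu)$ for every integer $\nu$, so the right side is again at least $e/2$. If $e\le0$, there is nothing to prove. ∎

From now on let $L=16\ln(16z+12)$.

**Lemma 2.** *Let $\lambda$ be live for $I$, and let $j\notin I$ pass against $I$ at scale $\lambda$. For any $\psi:P_j\to[0,\infty)$ and $t\ge0$, define*

$$g(p)=\min_{q\in P_j}\big(\psi(q)+2\mathtt d(p,q)^2\big),\qquad U_t=\{p:g(p)>t\},\qquad c(t)=w_{P_j}\{q:\psi(q)>t\}.$$

*(a) There is a function $X\ge0$ with $\int_0^\infty X\le(16z+11)\lambda$ such that $G_I(\lambda;U_t)\le c(t)+1/4+X(t)$ for all $t\ge 0$.*

*(b) The thresholds $t\ge0$ with $G_I(\lambda;U_t)>c(t)+1/2$ form a set of measure at most $L\lambda/2$.*

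*Proof.* Let $y$ attain $G_{I\cup\{j\}}(\lambda)$, using only tuples of penalty less than $1$. Call a tuple *active* at $t$ if $\psi(p_j)+8\rho(\tau)>t$. Let $X(t)$ be the mass of the active tuples with $\psi(p_j)\le t$. Let $Y(t)$ be the sum of $y(\tau)\kappa_\lambda(\rho(\tau))$ over all active tuples. The active tuples have mass at most $c(t)+X(t)$, so their value is at most $c(t)+X(t)-Y(t)$.

Every point of a tuple satisfies $g(p_i)\le\psi(p_j)+8\rho(\tau)$, so the inactive tuples avoid $U_t$. Delete their $j$-entries and combine them with an optimal packing inside $U_t$. The result is a packing of $I$-tuples, so its value is at most $G_I(\lambda)\le G_{I\cup\{j\}}(\lambda)+1/4$. Cancelling the value of the inactive tuples gives

$$G_I(\lambda;U_t)\le c(t)+\tfrac14+X(t)-Y(t). \tag{5}$$

Put $Z(t)=\int_t^\infty X$. Only tuples active at $t$ contribute to $Z(t)$, each over an interval of length at most $8\rho(\tau)$. By (3) and $n/M\le1/8$,

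$$Z(t)\le 8\lambda Y(t)+\lambda. \tag{6}$$

Since $\lambda$ is live and $j$ passes, $Y(0)\le n-G_{I\cup\{j\}}(\lambda)\le2z+5/4$. Hence $Z(0)\le(16z+11)\lambda$, which proves (a).

At a threshold as in (b), inequalities (5) and (6) give

$$X(t)>Y(t)+\tfrac14\ge\frac{Z(t)+\lambda}{8\lambda}.$$

So the non-increasing function $\ln(Z(t)+\lambda)$ falls at rate more than $1/(8\lambda)$ at almost all such thresholds. Its total fall is at most $\ln(16z+12)$. Their measure is therefore at most $8\lambda\ln(16z+12)=L\lambda/2$. ∎

**Two tools for a fixed candidate.** Fix $J$ and a candidate $S$. At each $x\in S$, take the product coupling of the optimal flows from $x$ to the inputs of $J$. This gives a measure $\mu$ on pairs $(x,\tau)$, whose first marginal is $S$ and whose second marginal is a packing of $J$-tuples. Put

$$\gamma=\gamma(x,\tau)=\max_{i\in J}\mathtt d(x,p_i)^2,\qquad \Gamma=\int\gamma\,d\mu\le\sum_{i\in J}D_i(S).$$

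Every tuple, and its restriction to any $I\subseteq J$, has $\rho\le4\gamma$ and hence $\kappa_\lambda(\rho)\le8\gamma/\lambda$.

For $\Lambda>0$, let $D_j^\Lambda(S)$ be the optimal cost when mass of $S$ may be left unmatched at price $\Lambda$ per unit. Since $S$ has weight at most $n$, this equals $D_j(S)$ for all large $\Lambda$.

**Lemma 3.** *Let $\lambda$ be live for $J$, and let $j\notin J$ pass against some $I\subseteq J$ at scale $\lambda$. With $\Lambda=L\lambda$,*

$$D_j^\Lambda(S)\le(8L+2)\Gamma+(16z+11+L/4)\lambda, \tag{7}$$

$$D_j^{2\Lambda}(S)-D_j^\Lambda(S)\le\int\xi_\lambda(\gamma)\,d\mu, \tag{8}$$

*where $\xi_\lambda(\gamma)=4\min\{2\gamma,\Lambda\}\cdot\mathbf 1[\Lambda<576n^2\gamma]+2\Lambda\,\kappa_\lambda(64\gamma)$.*

*Proof.* The dual of $D_j^\Lambda(S)$ has an optimal solution with $\psi:P_j\to[0,\Lambda]$ and

$$\phi(x)=\min\Big\{\Lambda,\ \min_{q\in P_j}\big(\psi(q)+\mathtt d(x,q)^2\big)\Big\}.$$

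We regard $\phi$ as defined on the whole space. Since $\lambda$ is also live for $I$, Lemma 2 applies to $\psi$. With $\delta(t)=w_S\{\phi>t\}-c(t)$,

$$D_j^\Lambda(S)=\sum_xw_S(x)\phi(x)-\sum_qw_{P_j}(q)\psi(q)=\int_0^\Lambda\delta(t)\,dt.$$

For all $x,p$ we have $\phi(x)\le g(p)+2\mathtt d(x,p)^2$. So if $\phi(x)>t+2\gamma$, the tuple of the pair $(x,\tau)$ lies in $U_t$. Restricted to $I$, these tuples form a packing $y_t$ in $U_t$. Say that a pair *crosses* $t$ if $t\in[\phi(x)-2\gamma,\phi(x))$, and let $\chi(t)$ be the $\mu$-mass of the crossing pairs. Then

$$\delta(t)=\chi(t)+\|y_t\|-c(t). \tag{9}$$

By Definition 3, $\|y_t\|\le G_I(\lambda;U_t)+8\Gamma/\lambda$. Lemma 2(a) then gives $\delta(t)\le\chi(t)+1/4+X(t)+8\Gamma/\lambda$. Integrating over $[0,\Lambda)$ and using $\int\chi\le2\Gamma$ proves (7).

For (8), let $u$ be the unmatched mass in an optimal solution for $D_j^\Lambda(S)$. The left side of (8) is at most $\Lambda u$. By complementary slackness, the unmatched mass has $\phi=\Lambda$, and each $q$ with $\psi(q)>0$ is filled by mass with $\phi\ge\psi(q)$. Therefore

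$$u\le\delta(t)\quad\text{for every }t\in[0,\Lambda). \tag{10}$$

Call a pair *short* if $\gamma\le\Lambda/(24n)^2$. The function $\sqrt\phi$ is $1$-Lipschitz and at most $\sqrt\Lambda$. So a short pair has $|\phi(x)-\phi(p_o)|\le\Lambda/(12n)$, and also $2\gamma\le\Lambda/(12n)$. It can only cross thresholds in

$$\big[\phi(p_o)-\Lambda/(6n),\ \phi(p_o)+\Lambda/(12n)\big].$$

The pivot has at most $n$ points, so these intervals have total length at most $\Lambda/4$. Remove them from $[0,\Lambda)$, together with the thresholds of Lemma 2(b). A set of measure at least $\Lambda/4$ remains. On it, Lemma 1 applies with the integer $c(t)$, and (9) and (10) give

$$u\le\chi(t)+2\int\kappa_\lambda(64\gamma)\,d\mu.$$

No short pair crosses a remaining threshold, and any other pair crosses a set of measure at most $\min\{2\gamma,\Lambda\}$. Averaging over the remaining thresholds and multiplying by $\Lambda$ proves (8). ∎

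**Lemma 4.** *Let $j\notin J$. Suppose that at every scale live for $J$, input $j$ passes against some $I\subseteq J$, which may depend on the scale. Then $J$ dominates $j$.*

*Proof.* Fix a candidate $S$ and a live scale $\lambda_0$. All larger scales are live. Use (7) at $\lambda_0$ and sum (8) over $\lambda\ge\lambda_0$. Since $L=O(z+1)$,

$$D_j(S)\le O(L)\,\Gamma+O(z+1)\,\lambda_0+\int\sum_{\lambda}\xi_\lambda(\gamma)\,d\mu. \tag{11}$$

By (3), $\xi_\lambda(\gamma)\le O(L)\min\{\lambda,\gamma\}$. Also $\xi_\lambda(\gamma)=0$ once $\lambda\ge\max\{576n^2,64M\}\cdot\gamma$. The scales below $\gamma$ give a geometric series, and only $O(\log2n)$ other scales contribute. So the integral in (11) is $O(L\log 2n)\,\Gamma$.

If all scales are live, let $\lambda_0\to0$. Otherwise take the smallest live scale as $\lambda_0$. Evaluating the packing given by $\mu$ at scale $\lambda_0/2$, we obtain

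$$n-z-16\Gamma/\lambda_0\le G_J(\lambda_0/2)<n-2z-1.$$

Thus $(z+1)\lambda_0<16\Gamma$. In both cases $D_j(S)\le O(L\log2n)\,\Gamma\le A\sum_{i\in J}D_i(S)$. ∎

*Proof* **[of Theorem 1]**. During the sweep, $G_J(\lambda)$ starts at $n$ and never increases. Each addition lowers it by more than $1/4$ and occurs while it is at least $n-2z-1$. So there are at most $8z+4$ additions.

Every scale of $\mathcal R$ that is live for the final $J$ was processed completely. At each such scale, every $j\notin J$ passed against a subset of $J$. Claim 1(b) extends this to the live scales outside $\mathcal R$, so Lemma 4 applies. The members of $J$ are dominated trivially.

The algorithm solves $O(m\log(2n\Delta))$ LPs from Claim 1(c), each on at most $\min\{m,8z+6\}$ inputs. This is polynomial even when the weights are written in binary. ∎

When the weights are large, $z$ can far exceed the support size $N$. The next bound covers that regime.

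**Theorem 2.** *In polynomial time one can find $J$ of size $O(N\log(2n)\log(2n\Delta))$ such that*

$$D_j(S)\le O(\log^2 2n)\sum_{i\in J}D_i(S)$$

*for every $j$ and every $S$ of total weight at most $n$.*

*Proof.* For each $\lambda\in\mathcal R$, delete non-pivot inputs greedily to reach a minimal $I_\lambda$ with $G_{I_\lambda}(\lambda)=G_{[m]}(\lambda)$. Intersect each $K_i$, $i\in I_\lambda$, with the open halfspace where the objective of Claim 1(c) exceeds $G_{[m]}(\lambda)$. These convex sets have no common point. By Helly's theorem, at most $N\log_2M+1$ of them already have none. Minimality gives $|I_\lambda|\le N\log_2M+2$.

Every input passes against $I_\lambda$ at scale $\lambda$. Apply Lemma 4 to $J=\bigcup_\lambda I_\lambda$ with $z=n$, which is allowed because the lemmas never use $z<n$. ∎

## 4 From Domination to Coresets

Domination loses the factor $A$. Keeping more inputs and reweighting them reduces the loss to $1+\epsilon$.

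**Theorem 3.** *In any metric space, a polynomial-time algorithm finds, with probability at least $0.9$, numbers $s_j\ge\sigma_j$ whose sum is at most*

$$T=O\big(A(z+1)\min\{\log 2m,\ \log(2n\Delta)\}\big).$$

*In $\mathbb R^d$, given such numbers, a reweighted sample of*

$$O\big(\epsilon^{-2}k^2d\log(2kN)\cdot T\log T\big)$$

*inputs is an $\epsilon$-coreset with probability at least $0.9$.*

We use the sensitivity sampling theorem in the form of [Bachem et al., 2017, Theorem 2.3]; see also [Izzo et al., 2021, Theorem 5.5]. Let $s_j\ge\sigma_j$ be positive with sum $T\ge2$. Let $V$ be the pseudo-dimension of the functions $j\mapsto D_j(S)/(s_jF(S))$, indexed by the queries $S$. Draw $r\ge C'\epsilon^{-2}T(V\log T+\log(1/\zeta))$ inputs independently with probabilities $s_j/T$, where $C'$ is an absolute constant. Give each draw the weight $T/(rs_j)$. Then the sample is an $\epsilon$-coreset with probability at least $1-\zeta$.

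The bound on $V$ is a standard count of sign patterns, given in Appendix A.

**Lemma 5.** *For sets $S\subset\mathbb R^d$ with at most $k$ points and total weight at most $n$, we have $V=O(k^2d\log(2kN))$.*

*Proof* **[of Theorem 3]**. By Lemma 5 it suffices to compute the $s_j$. We run two procedures and keep the output with the smaller sum.

*Peeling.* Apply Theorem 1, remove the resulting set $J_1$, and repeat on the remaining inputs to obtain $J_2,J_3,\dots$. An input $j\in J_r$ is dominated by each of the disjoint sets $J_1,\dots,J_r$. So $rD_j(S)\le AF(S)$, and we may take $s_j=A/r$. The sum is at most $A(8z+5)(1+\ln m)$.

*Random arrivals.* Give the inputs independent arrival times $t_j$, exponentially distributed with mean $1$. The first arrival is kept and becomes the pivot. Say that $J$ *covers* $j$ if $J\ne\emptyset$ and $j$ passes against $J$ at every scale live for $J$. Keep each later arrival exactly when the inputs kept so far do not cover it.

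Each such addition lowers $G_J(\lambda)$ by more than $1/4$ at some live $\lambda\in\mathcal R$. So at most $H=1+(8z+4)|\mathcal R|$ inputs are kept.

Let $e_j$ be the total time before $t_j$ during which $j$ is not covered. Let $\pi_j(t)$ be the probability that $j$ is not covered at time $t$ in the run that omits $j$. That run is independent of $t_j$ and agrees with the real run before $t_j$. Hence

$$\mathbb E e_j=\int_0^\infty \exp(-t)\,\pi_j(t)\,dt=\Pr[j\text{ is kept}],\qquad\text{so}\qquad \mathbb E\sum_je_j\le H.$$

Suppose $\sigma_j>0$. Choose $S$ with $D_j(S)>\sigma_jF(S)/2$, and put $t^*=\sigma_j/(4A)$. The other inputs arriving by time $t^*$ have expected total cost at most $t^*F(S)$. With probability at least $1/2$, this cost is at most $2t^*F(S)<D_j(S)/A$. In that case Lemma 4 shows that $j$ is uncovered throughout $[0,t^*]$ in the run that omits it. Independently, $t_j>t^*$ with probability at least $3/4$. So $\Pr[e_j\ge\sigma_j/(4A)]\ge3/8$.

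Let $\bar e_j$ be the average of $e_j$ over $O(\log2m)$ independent runs, and set $s_j=16A\bar e_j$. By a Chernoff bound, with probability at least $0.99$ every $j$ has $e_j\ge\sigma_j/(4A)$ in at least a quarter of the runs. Then $s_j\ge\sigma_j$ for all $j$. By Markov's inequality, $\sum_js_j\le1600AH$ with probability at least $0.99$. ∎

**Running time analysis.** One run of random arrivals has at most $H$ non-empty states. Testing every input against each state takes $O(mH|\mathcal R|)$ LPs on at most $H+1$ inputs. So this procedure alone gives a coreset of size independent of $m$, in time near-linear in $m$.

**Using the coreset.** An $\alpha$-approximate solution on the coreset is $\frac{1+\epsilon}{1-\epsilon}\alpha$-approximate for (2), with the same $k$ and $z$. Peeling with Theorem 2 in place of Theorem 1 gives one coreset of $\tilde O(Nk^2d/\epsilon^2)$ inputs that is valid for all $z$ simultaneously.

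## 5 Lower Bounds

Yang and Ding also define a two-side distance. There the input has weight $n$ and discards $z_1$, while the barycenter has weight $n-z_1+z_2$ and discards $z_2$. The discarded parts are chosen separately for each input.

**Theorem 4.** *The following hold on the real line with unit weights.*

*(a) For all integers $z_1\ge z_2\ge0$, there is a two-side instance with $\binom{z_1+z_2+2}{z_2+1}$ inputs in which no proper subfamily dominates all inputs with any finite factor. For $k=z_2+1$ and $\epsilon<1$, every $\epsilon$-coreset contains all inputs. In particular, the one-side problem can require $z+2$ inputs.*

*(b) For all integers $z,b\ge1$, there is a one-side instance with $m=z(9^b-1)/8$ and $n=z(b+1)$ whose total sensitivity is at least $zb/2$.*

*Proof.* (a) Take a set $U$ of $z_1+z_2+2$ points. For each $B\subset U$ of size $z_2+1$, create the input $U\setminus B$. Then $n=z_1+1$, and exactly one unit must be matched. The candidate $S=B$ is disjoint from $U\setminus B$ and shares a point with every other input. So its cost is positive for that input alone.

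(b) A gadget is the set $\{0,9,9^2,\dots,9^b\}$. Let $R$ be the union of $z$ gadgets, translated by distinct multiples of $4\cdot9^b$. For $c\in[z]$ and $s\in[b]$, an input of type $(c,s)$ is obtained from $R$ by moving the point $0$ of gadget $c$ to $-9^s$. Take $9^{b-s}$ inputs of this type.

Form $S_{c,s}$ from $R$ by deleting the point $9^s$ of gadget $c$ and the point $0$ of every other gadget. It has weight $n-z$, and types $(c',s')$ with $c'\ne c$ have cost zero.

An input of type $(c,s')$ has cost at most $81^{\min\{s,s'\}}$, since the point $0$ can be sent to $-9^{s'}$ or to $9^s$. So the types with $s'\ne s$ contribute at most

$$\sum_{s'\ne s}9^{\,b+s-|s-s'|}\le 9^{b+s}/4.$$

An input of type $(c,s)$ contains only $s-1$ of the $s$ smallest points of gadget $c$, while $S_{c,s}$ contains all $s$. Its other points are at distance at least $9^s/2$ from them. So this type contributes at least $9^{b-s}\cdot81^s/4=9^{b+s}/4$, which is at least half of $F(S_{c,s})$. Hence the sensitivities within each of the $zb$ types sum to at least $1/2$. ∎

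For $b\ge\log 2z$, both $\log 2m$ and $\log(2n\Delta)$ are $\Theta(b)$ in this instance. So the sensitivity bound of Theorem 3 is tight up to the factor $O(A)$.

**Remark 2.** Theorem 1 fails for real input weights, even if all are at least $1$. Let $P_j$ have weight $2-j/m$ at $0$, weight $1+j/m$ at $K^{-j}$, and weight $2$ at $-1$, with $z=2$. Let $S_j$ have weight $2-(j-1)/m$ at $0$ and weight $1+(j-1)/m$ at $-1$. Then $D_i(S_j)=K^{-2i}(i-j+1)_+/m$. As $K\to\infty$, all $m$ sensitivities tend to $1$.

## 6 Conclusions

For WB with $z$ outliers, $\Theta(z+1)$ inputs are sufficient, and in the worst case necessary, to control the cost of every candidate up to a polylogarithmic factor. This gives coresets whose size is near-linear in $z$, whereas the two-side objective can require exponential size. We do not know whether the factor $A$ can be made constant, or whether the factor $k^2d$ in the coreset size can be reduced.

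## A The Proof of Lemma 5

We use the following bound [Warren, 1968; Pollack and Roy, 1993]. For an absolute constant $C_0$, any $r\ge v$ real polynomials of degree at most $3$ in $v$ variables realize at most $(C_0r/v)^v$ sign patterns.

Let $S$ have points $x_1,\dots,x_k$ and weights $w_1,\dots,w_k\ge0$, and put $c_{aq}=\|x_a-q\|^2$. By LP duality,

$$D_j(S)=\max_{\phi\in\mathbb R^k}\ \Big(\sum_aw_a\phi_a-\sum_{q\in P_j}w_{P_j}(q)\max\big\{0,\max_a(\phi_a-c_{aq})\big\}\Big).$$

The maximand is affine on each cell of the arrangement of the hyperplanes $\phi_a=c_{aq}$ and $\phi_a-c_{aq}=\phi_{a'}-c_{a'q}$. There are at most $E=2k^2N$ of them. Their normals span $\mathbb R^k$, so the maximum is attained at a vertex.

The normals do not depend on $S$. So the vertices come from a fixed list of at most $E^k$ vectors whose entries are quadratic polynomials in $x_1,\dots,x_k$. The position of a listed vector relative to the hyperplanes is given by the signs of at most $E$ quadratics. Once these signs are fixed, the maximand at that vector is a polynomial of degree at most $3$ in the $x_a$ and $w_a$.

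Suppose $V$ inputs are shattered with thresholds $r_j$. Treat $f=F(S)$ as a free variable, so that there are $v=kd+k+1$ variables. The conditions $D_j(S)\ge r_js_jf$ must realize $2^V$ patterns. They are determined by the signs of at most $VE^{k+1}$ quadratics and then, for each such sign pattern, by the signs of at most $VE^k$ cubics. If $V\ge v$, this gives

$$2^V\le\big(C_0VE^{k+1}/v\big)^{2v}.$$

Hence $V=O(vk\log E)=O(k^2d\log(2kN))$. ∎
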